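\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\neuron}{\mathsf{Neuron}_N}
\newcommand{\matt}{\operatorname{M-Att}}

\title{Tight Separations between Transformers and Recurrent Architectures at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattamishra, Hahn, Blunsom and Kanade showed that a constant-size recurrent network can solve a task for which one-layer Transformers need nearly linear size. Their method stops at one layer. We prove a constant-versus-linear separation at every fixed depth, for models with real inputs and real arithmetic. The task is to answer a threshold query about the state of a single $\tanh$ neuron after $N$ steps. For all $N$ and $L$, the least width of an $L$-layer Transformer that solves it lies between $N/L-8$ and $N/L+4$. The lower bound is unconditional. It allows bidirectional attention, any number of heads, arbitrary positional embeddings, and feedforward networks of any size and depth, and it extends to linear recurrent layers and hybrids. In the opposite direction, and in the original finite-precision model, we raise the memory lower bound for nearest neighbor from $N/2$ bits to the optimal $\Theta(ND\log(1/\gamma))$ bits, for dimension $D$ and small enough margin $\gamma$. The main proof uses differential fields in place of communication protocols.
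\end{abstract}

\section{Introduction}

A recurrent network applies $N$ nonlinear updates one after another. A Transformer applies only $L$ layers, but each layer sees the whole input. Whether this global view can make up for the missing sequential steps is a basic question about the two architectures.

Bhattamishra et al.~\cite{bhbk} proved separations in both directions. Small Transformers perform index lookup and nearest neighbor, for which recurrent models need $\Omega(N)$ bits of state. Constant-size recurrent models recognize bounded Dyck languages, for which \emph{one-layer} Transformers need nearly linear size. The first separation holds against recurrent models of any depth. The second does not reach even two Transformer layers, and the authors leave lower bounds beyond one layer open. Depth can matter a great deal here, since $O(\log N)$ layers suffice to simulate any fixed finite automaton~\cite{liu}.

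\textbf{Our Contributions.} We show that the simplest nonlinear recurrent network admits no such shortcut. Results (i) and (ii) concern real-valued tokens and exact arithmetic. Result (iii) also holds in finite precision.

\textbf{(i) A Single Neuron.} A model reads $x_1,\dots,x_N,\alpha,\beta$ and must decide whether $\alpha h_N+\beta>0$, where $h_t=\tanh(h_{t-1}+x_t)$. A recurrent model of width one does this. Every $L$-layer Transformer of width $d$ that does it satisfies $L(d+5)\ge N-3$ (Theorem~\ref{thm:main}). For every $L$, this determines the optimal width up to an additive constant (Theorem~\ref{thm:upper}).

\textbf{(ii) Standard Blocks and Linear Recurrences.} If the feedforward networks have bounded depth, then $\Omega(N)$ layers are needed at any width. The bound in (i) also holds when attention blocks are replaced by linear recurrences with states of any dimension (Corollary~\ref{cor:ext}).

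\textbf{(iii) Nearest Neighbor.} For $N$ points in dimension $D$, a two-layer Transformer needs only width $D+5$. Recurrent models need $\Omega(ND)$ real coordinates. In finite precision, with a small enough margin $\gamma$, they need $\Theta(ND\log(1/\gamma))$ bits (Theorem~\ref{thm:nn}). The bound in \cite[Theorem 8]{bhbk} is $N/2$ bits.

\textbf{Our Techniques.} We collect everything that the first few layers compute, together with all its partial derivatives, into a field of functions. Progress is measured by the first hidden state that is transcendental over this field. Sums and products, and hence all mixing between positions, make no progress. Our main lemma says that any number of analytic functions of $c$ variables, applied in parallel, advance by at most $c+2$ states. For one function this follows from a dimension count. For many functions, we eliminate them one at a time using a symmetry of the differential equations satisfied by the neuron.

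\subsection{Related Work}

\textbf{Lower Bounds for Transformers.} Communication complexity gives one-layer bounds in finite precision \cite{sanford,bhbk}, and VC dimension gives one-layer bounds in real arithmetic \cite{koz24,koz26}. In particular, Kozachinskiy et al.~\cite{koz26} separate constant-size recurrent networks from one-layer Transformers, on a task that two small layers solve. Chen et al.~\cite{cpw} prove a size bound of $N^{2^{-4L}}$ for $L$-layer \emph{causal} Transformers in finite precision. Their task requires lookups in large tables that precede the query, so it is hard for small recurrent models as well. Dooley et al.~\cite{dooley} obtain inexpressibility results for multi-layer real-valued Transformers of fixed size, using bounds that grow with the size of the network. Separations of recurrent networks from deep parallel architectures are also known under complexity conjectures \cite{ms23,merrill26}. To our knowledge, no earlier bound gives a tight tradeoff between depth and width for simulating a constant-size recurrent network.

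\textbf{Recurrences and Superpositions.} The closest classical result is due to Kung~\cite{kung}. He used a degree argument to show that parallel arithmetic speeds up nonlinear rational recurrences by at most a constant factor. Liouville's theory \cite{ritt} gives lower bounds on the nesting of exponentials and logarithms. Neither allows arbitrary analytic functions of several variables as gates, which is the setting of Hilbert's thirteenth problem \cite{vitushkin}. Our auxiliary lemmas adapt standard arguments from differential algebra \cite{rosenlicht,kolchin,ps}. The removal of one gate at a time by taking differences resembles the removal of one player at a time in \cite{bns}.

\textbf{Memory for Retrieval.} Haris and Onak~\cite{ho} prove that approximating attention outputs takes $\Omega(ND)$ bits when $D=\Omega(\log N)$. Indyk and Wagner~\cite{iw} bound the size of randomized sketches that return an approximate nearest neighbor. Our bound concerns deterministic models that return only a binary label.

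\section{Definitions}\label{sec:defs}

A map $\psi:\R^c\to\R^{c'}$ is \emph{piecewise analytic} if there are real-analytic \emph{tests} $g_1,\dots,g_r:\R^c\to\R$ and real-analytic \emph{pieces} $\psi_\sigma:\R^c\to\R^{c'}$, one for each $\sigma\in\{-1,0,1\}^r$, such that
\[
\psi(u)=\psi_\sigma(u)\qquad\text{for }\sigma=(\operatorname{sign}g_1(u),\dots,\operatorname{sign}g_r(u)).
\]
This class is closed under composition and concatenation. It contains every finite feedforward network built from ReLU, GELU, SiLU, $\tanh$, gating products, and layer normalization with a positive stabilizing constant.

\textbf{Transformers.} The token $s_i$ is embedded as $X_i=\phi_i(s_i)$. A layer maps the matrix $X$ with rows $X_1,\dots,X_n$ to $X'$, where
\[
U=XW+\matt(X)\in\R^{n\times d},\qquad X'_i=\psi_i(U_i).
\]
Here $\matt$ concatenates heads $\operatorname{softmax}(XW_Q^\top W_KX^\top)XW_V^\top$ and multiplies them by an output matrix. A layer may use any fixed mask or none. It may also replace softmax by hard attention, which is uniform on the largest scores. The maps $\phi_i$ and $\psi_i$ are arbitrary piecewise analytic maps, and they may depend on the position, the layer and $N$. The output is the first coordinate at the last position, and the model accepts if it is positive.

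The \emph{width} is the dimension $d$ of the residual stream, which is at most the width as defined in \cite{bhbk}. We place no bound on the number of heads, their dimension, or the output dimension of $\phi_i$ and $\psi_i$. Thus pre-normalization is covered, since $\psi_i$ can output both the stream and its normalized copy.

\textbf{Recurrent Models.} A recurrent model of width $m$ updates its state by $\mathbf h_t=g_t(s_t,\mathbf h_{t-1})$ and outputs a function of the state. In the \emph{real} model, $\mathbf h_t\in\R^m$ and each $g_t$ is piecewise analytic. In the \emph{finite-precision} model of \cite{bhbk}, the state has $mp$ bits and each $g_t$ is arbitrary.

\section{Single Neuron Task}\label{sec:task}

\textbf{Task Description.} The input to $\neuron$ consists of $N+2$ scalar tokens $x_1,\dots,x_N,\alpha,\beta\in[-1,1]$. Put $h_0=0$ and $h_t=\tanh(h_{t-1}+x_t)$. The model must accept exactly when $\alpha h_N+\beta>0$.

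A recurrent model of width one runs the neuron, multiplies by $\alpha$, and adds $\beta$. This computation is numerically stable. Every update is $1$-Lipschitz in the state, so an error of $2^{-p}$ per step changes the result by at most $(N+2)2^{-p}$.

A Transformer can solve the task by handling one block of tokens per layer.

\begin{theorem}\label{thm:upper}
For all $N,L\ge1$, some $L$-layer Transformer of width $\lceil (N+1)/L\rceil+3$, with one softmax head per layer, solves $\neuron$. It works with or without a causal mask.
\end{theorem}

\begin{proof}
Let $k=\lceil(N+1)/L\rceil$. Divide the first $N+1$ positions into $L$ consecutive blocks of at most $k$ positions. Position $i$ stores $i$, its token, a register $h$ that starts at $0$, and $k$ slots. Before layer $j$, the $r$th position of block $j$ holds its token in slot $r$. Every other slot in the sequence is zero.

Take $W=I$ and $W_Q=0$, and let the values be the slots multiplied by $N+2$. After attention, the slots of the last position hold block $j$. The feedforward map at that position applies the corresponding recurrent updates to $h$ and clears the slots. At the other positions it resets the slots for block $j+1$. The final layer outputs $h+\beta$. Since $i$ is stored, one piecewise analytic map per layer serves all positions.
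\end{proof}

Our main theorem says that this construction is essentially optimal.

\begin{theorem}\label{thm:main}
If an $L$-layer Transformer of width $d$ solves $\neuron$ on a dense subset of $[-1,1]^{N+2}$, then
\[
L(d+5)\ \ge\ N-3 .
\]
Hence the least width at depth $L$ lies between $N/L-8$ and $N/L+4$.
\end{theorem}

\textbf{Discussion.} At constant depth the width must be linear in $N$. At the logarithmic width used in the constructions of \cite{bhbk}, the depth must be $\Omega(N/\log N)$. It is enough that the Transformer be correct on almost every input, or on all inputs with finite binary expansions. The obstacle is not the activation function, because each feedforward network may itself contain arbitrarily long chains of $\tanh$ units.

\section{Lower Bounds for Transformers of Any Depth}\label{sec:lower}

\subsection{Layered Programs}

We prove the bound for a more general model. A \emph{layered program} keeps a finite list of real numbers, initially the input. Each step appends finitely many entries, all computed from entries present before that step. There are three kinds of steps.
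\begin{itemize}
\item A \emph{polynomial step} appends any real polynomials in the entries. Its cost is $0$.
\item A \emph{normalization step} applies softmax, or $u\mapsto u/\sqrt{\epsilon+\|u\|^2}$ with $\epsilon>0$, to any number of tuples of any length. Its cost is $3$.
\item A \emph{gate step of arity $c$} applies piecewise analytic maps to any number of $c$-tuples. Its cost is $c+2$.
\end{itemize}
The output is the last entry, and the program accepts if it is positive. The cost of a program is the sum of the costs of its steps. The number of gates within a step is not charged.

\begin{theorem}\label{thm:program}
A layered program has cost at least $N$ if it solves $\neuron$ on a dense subset of $[-1,1]^{N+2}$, or if its output equals $h_N$ on a nonempty open set.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The embeddings form a gate step of arity $1$, at cost $3$. In each layer the attention scores are polynomials in the entries of $X$, and the softmax weights cost $3$. For hard attention, we instead take the signs of all differences of scores, also at cost $3$. The weights are functions of these finitely many signs, hence polynomials in them. The matrix $U$ is a polynomial in $X$ and the weights. The maps $\psi_i$ cost $d+2$. Theorem~\ref{thm:program} gives $3+L(d+5)\ge N$. The last claim follows from this and Theorem~\ref{thm:upper}.
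\end{proof}

\begin{corollary}\label{cor:ext}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the maps $\psi_i$ in each layer share an architecture made of polynomial maps and at most $r$ coordinatewise activation or normalization sublayers. Then solving $\neuron$ requires $L\ge (N-3)/(3r+3)$, at any width.
\item[(b)] Theorem~\ref{thm:main} remains true if any of the attention blocks are replaced by linear recurrences $H_i=A_iH_{i-1}+B_i$ with outputs $C_iH_i$, where $A_i,B_i,C_i$ are part of $X_i$. The state $H_i$ may have any dimension.
\item[(c)] Fix a softmax architecture with $L(d+5)<N-3$, finitely many weights, and continuous piecewise analytic activations. For every $R$ there is $\varepsilon>0$ such that no choice of weights in $[-R,R]$ approximates $h_N$ within $\varepsilon$ on all of $[-1,1]^{N+2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), a layer costs at most $3+3r$. In (b), each $C_iH_i$ is a polynomial in the entries of $X$. In (c), the worst-case error is continuous in the weights, so it attains its minimum. That minimum is positive by the second part of Theorem~\ref{thm:program}.
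\end{proof}

\subsection{The Progress Made by One Step}\label{sec:progress}

All our fields have characteristic zero. A \emph{differential field} carries commuting derivations $\partial_1,\dots,\partial_N$, and we write $\nabla f=(\partial_1f,\dots,\partial_Nf)$. Extensions of differential fields respect the derivations. For subfields $F$ and $C$ of a common field, $FC$ is the field they generate. Our starting point is the fraction field $\M$ of the real-analytic functions on $\R^N$, with $\partial_i=\partial/\partial x_i$.

Put $z_t=h_{t-1}+x_t$ and $y_t=e^{2z_t}$. Then
\begin{equation}\label{eq:tower}
\nabla y_t=2y_t\nabla z_t,\qquad h_t=1-\frac{2}{y_t+1},\qquad z_{t+1}=x_{t+1}+1-\frac{2}{y_t+1}.
\end{equation}
We have $\partial_tz_t=1$ and $\partial_iz_t=0$ for $i>t$, so $\nabla z_1,\dots,\nabla z_N$ are linearly independent. By (\ref{eq:tower}), $\B_t=\R(x_1,\dots,x_N,y_1,\dots,y_t)$ is a differential field, and it contains $z_{t+1}$ when $t<N$.

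Let $0\le t<N$, and work inside any differential field containing $\B_{t+1}$. A differential subfield $E$ has \emph{stage $t$} if $\B_t\subseteq E$ and $y_{t+1}$ is transcendental over $E$.

For a tuple $u\in E^c$ and a differential extension $K$ of $E$, define
\[
\mathcal D_u=\Big\{V=\sum_iv_i\partial_i:\ v_i\in E,\ Vu_1=\dots=Vu_c=0\Big\},
\]
\[
C_u(K)=\{f\in K:\ Vf=0\text{ for all }V\in\mathcal D_u\}.
\]
The set $C_u(K)$ is a field. By linear algebra, it consists of the $f$ whose gradient lies in the $K$-span of $\nabla u_1,\dots,\nabla u_c$. If the $u_j$ are analytic functions, the chain rule shows that $C_u(\M)$ contains every analytic function of $u$.

\begin{lemma}\label{lem:main}
Let $E\subseteq\M$ have stage $t$, let $u^1,\dots,u^S\in E^c$, and suppose that $s=t+c+2<N$. Then
\[
E(y_{t+1},\dots,y_s)\,C_{u^1}(\M)\cdots C_{u^S}(\M)
\]
is a differential field of stage $s$.
\end{lemma}

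\begin{proof}[Proof Sketch]
If a single tuple $u^k$ gave access to $y_s$, then the gradients of $z_{t+1},\dots,z_{s-1}$ would all lie in the span of its $c$ gradients. This is impossible. So for each $k$ there is a symmetry $\tau:y_s\mapsto2y_s$ that fixes every function of $u^k$.

Suppose that the tuples together give access to $y_{s+1}=e^{w}$. The contribution of the last tuple splits off as a factor, which cancels in $e^{\tau w}/e^w$. After $S$ such steps no tuple is left, and $e^{(\tau-1)^Sw}$ is rational in $y_s$. This cannot happen, because $(\tau-1)^Sw$ still has a pole at $y_s=-1$. The full proof is in Appendix~\ref{app:main}.
\end{proof}

By Lemma~\ref{lem:main}, a program of cost below $N$ stays within a field over which $h_N$ is transcendental. On the other hand, a correct program must test a function that vanishes on the decision boundary. Expanding that function at $\alpha=\beta=0$ gives a polynomial equation for $h_N$. Appendix~\ref{app:program} carries out this argument and proves Theorem~\ref{thm:program}.

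\section{Nearest Neighbors}\label{sec:nn}

\textbf{Task Description.} As in \cite{bhbk}, the input is $\mathbf x_1,\ell_1,\dots,\mathbf x_{k-1},\ell_{k-1},\mathbf x_k$, with $N/2<k\le N$, unit vectors $\mathbf x_i\in\R^D$ and labels $\ell_i\in\{0,1\}$. The output is the label of the earlier vector that has the largest inner product with $\mathbf x_k$. The input has \emph{margin} $\gamma$ if this inner product exceeds the others by at least $\gamma$.

For comparison we record an upper bound, which is a variant of the induction head construction \cite{olsson} and of \cite[Theorem 7]{bhbk}.

\begin{proposition}\label{prop:nn}
A two-layer hard-attention Transformer with one head and width $D+5$ solves the task whenever the nearest neighbor is unique. For each $\gamma\in(0,1]$, a softmax Transformer of the same shape solves all inputs of margin $\gamma$.
\end{proposition}

\begin{theorem}\label{thm:nn}
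Let $N,D\ge4$, $n=\lfloor N/4\rfloor$ and $q=\lfloor D/2\rfloor-1$.
\begin{enumerate}
\item[(a)] Suppose that $(12\gamma)^{-q/3}\ge N$. A finite-precision recurrent model that solves all inputs of margin $\gamma$ has
\[
mp\ \ge\ \frac{nq}{3}\log_2\frac1{12\gamma}.
\]
Conversely, $O(ND\log(1/\gamma))$ bits suffice.
\item[(b)] A real recurrent model that is correct whenever the nearest neighbor is unique has $m\ge nq$.
\end{enumerate}
\end{theorem}

The proof places oppositely labeled points in close pairs, so that queries can detect the direction of each pair (Appendix~\ref{app:nn}).

\textbf{Discussion.} The two bounds in (a) match up to a constant factor when $\gamma\le1/24$. In the regime of \cite{bhbk}, with $D=\Theta(\log N)$ and $\gamma=N^{-\Theta(1)}$, the optimal memory is $\Theta(N\log^2N)$ bits. Part (b) with $D=4$, together with Theorem~\ref{thm:main}, gives constant-versus-linear separations in both directions within one model, at every fixed depth $L\ge2$.

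\section{Discussion and Final Remarks}

In exact arithmetic, each architecture may be forced to imitate the other in the most direct way. A recurrent model for nearest neighbor must store a constant fraction of its input. A Transformer for the single neuron task must spend one coordinate of one layer on each recurrent step, up to a constant number of coordinates per layer. More heads and larger feedforward networks do not reduce this cost.

\textbf{Limitations.} Theorem~\ref{thm:main} uses real tokens and correctness on a dense set. It gives no lower bound over a fixed finite alphabet at logarithmic precision. In that setting, polynomial bounds for unmasked Transformers of every constant depth would imply new circuit lower bounds \cite{cpw}. Corollary~\ref{cor:ext}(c) gives no estimate of $\varepsilon$, so it does not rule out good approximations, such as those sought by parallel Newton methods \cite{lim}. A quantitative tradeoff between depth, width and accuracy remains open.

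\appendix

\section{Clarifications}

\textbf{(1)} \emph{How does Theorem~\ref{thm:main} relate to the Dyck bound in \cite[Theorem 5]{bhbk}?}

Both separate constant-size recurrent models from Transformers, regardless of the size of the feedforward networks. Ours covers every depth, and it does not weaken with the number of heads. It uses a different task and real arithmetic, so neither statement formally implies the other.

\textbf{(2)} \emph{Could the position-wise maps be completely arbitrary?}

Not over the reals. Arbitrary embeddings could write the digits of different tokens into disjoint places. One uniform head would then collect the entire input in a single number, which an arbitrary map could decode. Piecewise analyticity plays the role that bounded precision plays in \cite{bhbk}.

\textbf{(3)} \emph{Do padding tokens help?}

No. Extra positions only add gates to existing steps, so the cost of the program is unchanged.

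\section{Preliminaries}\label{app:prelim}

\subsection{Differential Fields}

We use the amalgamation property of differential fields in the following form.

\begin{fact}\label{fact:amalg}
Let $F\subseteq K$ be differential fields, and let $\tau$ be a differential automorphism of $F$. There are a differential extension $K'$ of $K$ and a differential embedding $\nu:K\to K'$ that agrees with $\tau$ on $F$.
\end{fact}

To obtain $K'$, form $K\otimes_FK$ with $F$ acting on the left factor through $\tau$. This is a nonzero differential ring containing $\mathbb Q$. In such a ring, a maximal proper differential ideal is prime \cite{kolchin}. Let $K'$ be the fraction field of the quotient by such an ideal. The left factor gives the inclusion of $K$, and the right factor gives $\nu$.

The next two lemmas are standard arguments from Liouville's theory \cite{rosenlicht}.

\begin{lemma}\label{lem:norm}
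Let $F$ be a differential field and $w\in F$. Suppose that $y\neq0$ lies in a differential extension, is algebraic over $F$, and satisfies $\nabla y=y\nabla w$. Then $\nabla a=a\nabla(nw)$ for some $a\in F^\times$ and some integer $n\ge1$.
\end{lemma}

\begin{proof}
Let $P=\sum_{j=0}^na_jY^j$ be the monic minimal polynomial of $y$, so $a_0\ne0$. Differentiating $P(y)=0$ shows that $y$ is a root of $\sum_j(\partial_ia_j+ja_j\partial_iw)Y^j$. By minimality, this polynomial equals $(n\partial_iw)P$. Compare constant terms and take $a=a_0$.
\end{proof}

\begin{lemma}\label{lem:pole}
Let $y$ be transcendental over a field $G$. Let $V$ be a derivation of $G(y)$ with $V(G)\subseteq G$ and $Vy=\lambda y$, where $\lambda\in G^\times$. If $w\in G(y)$ has a pole at $y=-1$, then no $b\in G(y)^\times$ satisfies $Vb=bVw$.
\end{lemma}

\begin{proof}
The derivation $V$ preserves the ring $\mathcal O$ of rational functions with no pole at $-1$. Write a nonzero $f\in G(y)$ as $(y+1)^je$, with $e$ a unit of $\mathcal O$. Then
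\[
\frac{Vf}{f}=\frac{j\lambda y}{y+1}+\frac{Ve}{e}.
\]
This has a simple pole at $-1$ if $j\ne0$, and no pole there otherwise. So $Vb/b$ has at most a simple pole, whereas $Vw=w\cdot(Vw/w)$ has a pole of order at least two.
\end{proof}

\begin{lemma}\label{lem:next}
Let $t+2\le N$, and work inside a differential field containing $\B_{t+2}$. If $F$ has stage $t$, then $F(y_{t+1})$ has stage $t+1$.
\end{lemma}

\begin{proof}
The field $F(y_{t+1})$ is differential by (\ref{eq:tower}). Suppose that $y_{t+2}$ is algebraic over it. Lemma~\ref{lem:norm} gives a nonzero $a\in F(y_{t+1})$ with $\nabla a=a\nabla(2nz_{t+2})$. But $z_{t+2}$ has a pole at $y_{t+1}=-1$, and $\partial_{t+1}y_{t+1}=2y_{t+1}$. This contradicts Lemma~\ref{lem:pole}.
\end{proof}

\subsection{Functions of One Tuple}

Part (b) below uses the shortest-relation argument familiar from Picard--Vessiot theory \cite{ps}.

\begin{lemma}\label{lem:factor}
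Let $E\subseteq F\subseteq K$ be differential fields, let $u\in E^c$, and put $C=C_u(K)$.
\begin{enumerate}
\item[(a)] $FC$ is a differential field.
\item[(b)] Suppose that $w\in F$ and $a\in(FC)^\times$ satisfy $\nabla a=a\nabla w$. Then $a=bf$, where $b\in F^\times$, $f\in C$, and $Vb=bVw$ for every $V\in\mathcal D_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Discard entries of $u$ until their gradients are linearly independent, keeping the same span. For $f\in C$, write $\nabla f=\sum_jg_j\nabla u_j$ with $g_j\in K$. Since the derivations commute,
\[
\sum_j(\partial_lg_j\,\partial_iu_j-\partial_ig_j\,\partial_lu_j)=0\qquad\text{for all }i,l.
\]
Let $V=\sum_lv_l\partial_l\in\mathcal D_u$. Multiplying by $v_l$ and summing over $l$ gives $\sum_j(Vg_j)\nabla u_j=0$. Hence every $g_j$ lies in $C$, and $\partial_if\in EC\subseteq FC$.

(b) Let $A$ be the $F$-linear span of $C$. It is a ring with fraction field $FC$. Fix an $F$-basis of $A$ consisting of elements of $C$. Each $V\in\mathcal D_u$ preserves $F$ and vanishes on $C$, so it acts on $A$ coordinate by coordinate.

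The $F$-subspace $I=\{Q\in A:aQ\in A\}$ is nonzero. It is preserved by each $V\in\mathcal D_u$, because $aVQ=V(aQ)-(Vw)aQ$. Choose a nonzero $Q\in I$ with the fewest nonzero coordinates, and scale it so that one coordinate is $1$. Then $VQ\in I$ has fewer nonzero coordinates, so $VQ=0$. Thus $Q\in C$ and $a=(aQ)Q^{-1}\in A$.

Let $b$ be any nonzero coordinate of $a$. Comparing coordinates in $Va=aVw$ gives $Vb=bVw$ for all $V\in\mathcal D_u$. Therefore $f=a/b$ lies in $C$.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

For $t\le j\le s$, let $E_j=E(y_{t+1},\dots,y_j)$. By Lemma~\ref{lem:next}, $E_j$ has stage $j$. Write
\[
G=E_{s-1},\qquad y=y_s,\qquad C_k(K)=C_{u^k}(K).
\]
For a differential extension $K$ of $G(y)$ and $0\le k\le S$, put
\[
F_k(K)=G(y)\,C_1(K)\cdots C_k(K).
\]
These are differential fields by Lemma~\ref{lem:factor}(a), and $F_0(K)=G(y)$. We must show that $y_{s+1}$ is transcendental over $F_S(\M)$.

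\medskip
\textbf{Step 1: One tuple does not reach $y_s$.} \emph{For every differential extension $K$ of $G(y)$ and every $k\ge1$, the element $y$ is transcendental over $G\,C_k(K)$.}

Suppose not, and put $C=C_k(K)$. Then $y_j$ is algebraic over $E_{j-1}C$ for every $j$ with $t<j\le s$. Otherwise $E_{j-1}C$ would have stage $j-1$, and repeated use of Lemma~\ref{lem:next} would give $GC$ stage $s-1$.

Fix $j$ with $t+2\le j\le s$. Lemmas~\ref{lem:norm} and~\ref{lem:factor}(b) give $b\in E_{j-1}^\times$ and $n\ge1$ such that
\[
Vb=bV(2nz_j)\qquad\text{for all }V\in\mathcal D_{u^k}.
\]
Now $E_{j-1}=E_{j-2}(y_{j-1})$, where $y_{j-1}$ is transcendental over $E_{j-2}$, and $z_j$ has a pole at $y_{j-1}=-1$. Each such $V$ preserves $E_{j-2}$ and satisfies $Vy_{j-1}=\lambda y_{j-1}$ with $\lambda=2Vz_{j-1}\in E_{j-2}$. Lemma~\ref{lem:pole} forces $\lambda=0$. So $z_{j-1}\in C$.

Hence the gradients of $z_{t+1},\dots,z_{s-1}$ lie in a space of dimension at most $c$. They are linearly independent and there are $s-t-1=c+1$ of them, a contradiction.

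\medskip
\textbf{Step 2: Removing one tuple.} Let $\tau$ be the automorphism of $G(y)$ that fixes $G$ and sends $y$ to $2y$. Call $w\in G(y)$ \emph{$k$-logarithmic} if there are a differential extension $K$ of $G(y)$ and a nonzero $a\in F_k(K)$ with $\nabla a=a\nabla w$.

\emph{If $k\ge1$ and $w$ is $k$-logarithmic, then $\tau w-w$ is $(k-1)$-logarithmic.}

Take $K$ and $a$ as in the definition. By Lemma~\ref{lem:factor}(b), $a=bf$ with $b\in F_{k-1}(K)^\times$ and $f\in C_k(K)$. Let $G'=G\,C_k(K)$, which is a differential field. By Step 1, $y$ is transcendental over $G'$. So $\tau$ extends to an automorphism of $G'(y)$ that fixes $G'$. This extension commutes with the derivations, because $\partial_iy/y=2\partial_iz_s\in G$. By Fact~\ref{fact:amalg}, it extends further to a differential embedding $\nu:K\to K'$, where $K'$ is a differential extension of $K$.

Since $\nu$ fixes $E$, it commutes with every $V\in\mathcal D_{u^j}$. It therefore maps $C_j(K)$ into $C_j(K')$ for each $j$. It also preserves $G(y)$. Thus both $b$ and $\nu(b)$ lie in $F_{k-1}(K')$. Since $\nu(f)=f$,
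\[
a':=\frac{\nu(a)}{a}=\frac{\nu(b)}{b}\in F_{k-1}(K').
\]
Finally, $\nabla\nu(a)=\nu(a)\nabla(\tau w)$, so $\nabla a'=a'\nabla(\tau w-w)$.

\medskip
\textbf{Step 3: The pole survives.} Suppose that $y_{s+1}$ is algebraic over $F_S(\M)$. By Lemma~\ref{lem:norm}, $w=2nz_{s+1}$ is $S$-logarithmic for some $n\ge1$. Applying Step 2 a total of $S$ times shows that
\[
w^*=(\tau-1)^Sw=2n\sum_{j=0}^S(-1)^{S-j}\binom Sj\Big(x_{s+1}+1-\frac{2}{2^jy+1}\Big)
\]
is $0$-logarithmic. That is, $\nabla a=a\nabla w^*$ for some $a\in G(y)^\times$. Exactly one term of the sum has a pole at $y=-1$, namely the term $j=0$. So $w^*$ has a pole there. Since $\partial_sy=2y$, this contradicts Lemma~\ref{lem:pole} with $V=\partial_s$. \qed

\section{Proof of Theorem~\ref{thm:program}}\label{app:program}

Consider a program of cost at most $N-1$ with inputs $(x,\alpha,\beta)\in\R^{N+2}$.

\textbf{Branches.} A \emph{branch} chooses one piece for every gate. There are finitely many branches. Once a branch is fixed, every entry and every test is an analytic function on all of $\R^{N+2}$, since the denominators in normalization steps are positive. Let $T$ be the product, over all branches, of all tests and outputs that are not identically zero. Then $T$ is a nonzero analytic function.

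Let $\xi$ be an input with $T(\xi)\ne0$, and consider the branch that the program follows on $\xi$. Each test of this branch, and its output, is either identically zero or nonzero at $\xi$. So all of them have constant sign near $\xi$. By induction over the steps, all inputs near $\xi$ follow the same branch and receive the same decision.

\textbf{Coefficients.} The \emph{coefficients} of an analytic function $f$ on $\R^{N+2}$ are the functions
\[
f_{ij}(x)=\frac1{i!\,j!}\,\partial_\alpha^i\partial_\beta^jf(x,0,0)\in\M,\qquad i,j\ge0.
\]
We claim that after steps of total cost $t$, there is a field $E\subseteq\M$ of stage $t$ that contains the coefficients of all entries and tests so far, on all branches.

Initially take $E=\R(x_1,\dots,x_N)$, over which $y_1=e^{2x_1}$ is transcendental. Functions with coefficients in $E$ are closed under sums, products, real multiples, and division by such a function that vanishes nowhere. In particular, polynomial steps preserve the claim.

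Consider a gate step of arity $c$. On a given branch, each new entry or test has the form $\varphi(u)$, where $\varphi$ is analytic and the $c$ functions in $u$ have coefficients in $E$. Put $\bar u(x)=u(x,0,0)$, so that $\bar u\in E^c$. By the chain rule, each coefficient of $\varphi(u)$ is a polynomial in the coefficients of $u$ and in partial derivatives of $\varphi$ evaluated at $\bar u$. It therefore lies in $E\,C_{\bar u}(\M)$. Only finitely many tuples $\bar u$ occur over all gates and branches. Lemma~\ref{lem:main} gives a suitable field of stage $t+c+2$.

Apart from the arithmetic operations above, a normalization step uses only one round of functions of one variable. These are $e^v$, and $(\epsilon+v)^{-1/2}$ with $v$ a sum of squares. Each is analytic on a neighborhood of the range of its argument. The same argument with $c=1$ gives a field of stage $t+3$. This proves the claim.

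By Lemma~\ref{lem:next}, we may enlarge the final field $E$ to one of stage $N-1$. It contains the coefficients of $T$ and of the output on every branch. Also $h_N$ is transcendental over $E$, since $y_N=(1+h_N)/(1-h_N)$ is.

\textbf{Real outputs.} Suppose that the output equals $h_N$ on a nonempty open set. This set contains a point with $T\ne0$. The output of the branch followed at that point equals $h_N$ nearby, and hence everywhere. So $h_N\in E$, a contradiction.

\textbf{Decisions.} Suppose that the program solves $\neuron$ on a dense subset of the cube. Let $x\in(-1,1)^N$ and $|\alpha|<1$. The point $(x,\alpha,-\alpha h_N(x))$ is interior to the cube. Each of its neighborhoods contains a nonempty open set of positive instances and one of negative instances. The decision is therefore not constant near it, so
\[
T(x,\alpha,-\alpha h_N(x))=0.
\]
For fixed $x$, expand this identity in powers of $\alpha$. For every $k\ge0$ we obtain
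\[
\sum_{j=0}^k T_{k-j,\,j}(x)\,(-h_N(x))^j=0.
\]
This holds on $(-1,1)^N$, and hence on $\R^N$ by analyticity. Since $T$ is a nonzero analytic function, some coefficient $T_{k-j,j}$ is nonzero. For that $k$, the identity makes $h_N$ a root of a nonzero polynomial over $E$, a contradiction. \qed

\section{Proofs for Nearest Neighbors}\label{app:nn}

\subsection{Lower Bounds for Recurrent Models}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
Let $0<\delta<1$ satisfy $\delta^{-q}\ge N$. Let $P$ be a maximal subset of the unit sphere $\mathbb S^q\subset\R^{q+1}$ with pairwise distances at least $\delta$. The balls of radius $\delta$ around $P$ cover the sphere, so their projections cover the unit ball of $\R^q$. Comparing volumes gives $|P|\ge\delta^{-q}\geq n+1$. Fix distinct $\mathbf a_1,\dots,\mathbf a_{n+1}\in P$, and put $\rho=\delta^2/8$ and $\kappa=\sqrt{1-\rho^2}\ge3/4$.

Given $\mathbf v_1,\dots,\mathbf v_n\in\mathbb S^q$, form a prefix that contains, for each $i\le n$,
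\[
(\kappa\mathbf a_i,\ \rho\mathbf v_i)\text{ with label }1\qquad\text{and}\qquad(\kappa\mathbf a_i,\ -\rho\mathbf v_i)\text{ with label }0.
\]
If $\lfloor N/2\rfloor$ is odd, add $(\mathbf a_{n+1},\mathbf 0)$ with label $0$. If $D$ is odd, pad all vectors with a zero. The prefix has $\lfloor N/2\rfloor$ points, so the next vector is a query.

Take the query $(\mathbf a_i,\mathbf w)/\sqrt2$, where $\mathbf w\in\mathbb S^q$. After multiplication by $\sqrt2$, its inner products with the $i$th pair are $\kappa\pm\rho\langle\mathbf v_i,\mathbf w\rangle$. All the others are at most
\[
\kappa(1-\delta^2/2)+\rho=\kappa-4\kappa\rho+\rho\le\kappa-2\rho.
\]
So if $\langle\mathbf v_i,\mathbf w\rangle\ne0$, its sign determines the answer, and the margin is at least $\sqrt2\rho\,|\langle\mathbf v_i,\mathbf w\rangle|$.

Now take two prefixes with $\mathbf v_i\ne\mathbf v_i'$, and let $\mathbf w=(\mathbf v_i-\mathbf v_i')/\|\mathbf v_i-\mathbf v_i'\|$. Then
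\[
\langle\mathbf v_i,\mathbf w\rangle=-\langle\mathbf v_i',\mathbf w\rangle=\tfrac12\|\mathbf v_i-\mathbf v_i'\|.
\]
The two answers differ, and both inputs have margin at least $\rho\|\mathbf v_i-\mathbf v_i'\|/\sqrt2$. A model that is correct on both inputs must be in different states after the two prefixes.

(a) Take $\delta=(12\gamma)^{1/3}$ and restrict every $\mathbf v_i$ to $P$. The margins above are at least $\delta^3/(8\sqrt2)\ge\gamma$. Hence $2^{mp}\ge|P|^n\ge\delta^{-qn}$, which is the stated bound.

For the upper bound, fix a $(\gamma/4)$-net of the unit sphere in $\R^D$ with at most $(1+8/\gamma)^D$ points. Store each label together with a net point nearest to its vector. Every inner product with the query changes by at most $\gamma/4$, so the nearest neighbor is unchanged.

(b) Fix any admissible $\delta$. The map from $(\mathbf v_1,\dots,\mathbf v_n)\in(\mathbb S^q)^n$ to the state in $\R^m$ is injective. It is the restriction of a piecewise analytic map to a connected analytic manifold. Each test either vanishes identically on this manifold or is nonzero on a dense open subset. So the map is continuous on some nonempty open subset. Invariance of domain gives $m\ge nq$.
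\end{proof}

\subsection{Transformer Construction}

\begin{proof}[Proof of Proposition~\ref{prop:nn}]
Embed $\mathbf x_i$ as $[\mathbf x_i,0,0,i,i^2,1]$ and $\ell_i$ as $[\mathbf 0,2\ell_i-1,1,i,i^2,1]$. Call the third field the type $e\in\{0,1\}$.

In the first layer, a token of index $i$ gives the score $2ij-j^2-e$ to a token of index $j$ and type $e$. The unique maximizer is $\mathbf x_i$, with a gap of at least $1$. The head adds the vector field of that token to the residual stream, and the feedforward map is the identity. Now the token $\ell_i$ carries $\mathbf x_i$, and the token $\mathbf x_i$ carries $2\mathbf x_i$.

In the second layer, the last token gives the score $\langle\mathbf x_k,\mathbf u\rangle+4e$ to a token with vector field $\mathbf u$ and type $e$. Label tokens score at least $3$, and the other tokens score at most $2$. So the head selects the label of the nearest neighbor, and the model outputs its $\pm1$ field.

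For softmax, scale the first-layer scores until every vector field is within $\gamma/8$ of its value under hard attention. Each second-layer score then changes by less than $\gamma/3$, which leaves a gap of at least $\gamma/3$. Multiplying these scores by $(3/\gamma)\ln(4N)$ puts weight greater than $1/2$ on the correct label. The output therefore has the correct sign.
\end{proof}

\end{document}
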